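# THE UNIFORM CENTRAL LIMIT THEOREM FOR KAPLAN–MEIER INTEGRALS UNDER ADAPTIVE CENSORING AND TRUNCATION

Claude

*Autonomous unpublished manuscript*

Let $U_n(f)=\sqrt n\int f\,d(\widehat F_n-\widetilde F)$ be the Kaplan–Meier integral process of a sample whose members enter and leave observation by a predictable rule. We assume that the proportion at risk has a deterministic limit of a mildly restricted shape, that it obeys linear bounds in probability, and that the gaps in the risk set have bounded total hazard. For separable classes of functions, bounded pointwise and in $L^1$ and with finite limiting variances, we give a necessary and sufficient condition for the uniform central limit theorem on the whole line. We also characterise the classes for which it holds under all such rules, and prove a sequential version for weighted Donsker classes.

## 1. INTRODUCTION

This paper determines when the function indexed Kaplan–Meier integral process has a Gaussian limit, without requiring the observations to be independent or identically distributed. Subjects may be withdrawn in response to the failures of others, may enter late, and may be observed intermittently. The lifetime distribution may have atoms, and the range of integration is not cut short. In place of chaining, we compare the leading term of the process, from above and from below, with a Poisson integral. This reduces the question to one about complete data.

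For a class $\mathcal F$, let $B(\mathcal F)$ be the space of bounded real functions on $\mathcal F$, with the supremum norm $\|\cdot\|_{\mathcal F}$.

DEFINITION 1: We write $U_n\Rightarrow W$ if $W$ is a tight random element of $B(\mathcal F)$ and $E^*\psi(U_n)\to E\psi(W)$ for every bounded continuous $\psi$, where $E^*$ is outer expectation.

DEFINITION 2: Let $\nu$ be a finite nonzero measure. A class $\mathcal H$ is *$\nu$-Donsker* if it is bounded pointwise and in $L^2(\nu)$, and the empirical process of an independent sample from the normalised measure $\nu$ converges in $B(\mathcal H)$.

Let $N_{[\,]}(u)$ be the number of brackets of size $u$ needed to cover a class, and put $J(1)=\int_0^1[\ln N_{[\,]}(u)]^{1/2}du$. Ossiander [11] proved that a class is $\nu$-Donsker if $J(1)<\infty$ in $L^2(\nu)$.

Under independent and identically distributed censoring, Stute [14] proved the central limit theorem for one Kaplan–Meier integral, and Akritas [1] weakened his conditions. Bae and Kim [4] stated a uniform version under Stute's conditions and $J(1)<\infty$ in $L^2(F)$. Stute and Wang [15] treated one integral under left truncation. Sánchez Sellero, González Manteiga and Van Keilegom [13] obtained a uniform representation over Vapnik–Červonenkis classes for independent truncated and censored observations, under integrability conditions on the envelope. They allow covariates, which we do not treat. For general censoring rules, Gill [7] developed the theory of the survival curve, and Nishiyama [10] proved limit theorems for function indexed point process martingales under a bracketing type entropy condition.

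Our aim is to replace the entropy conditions by an exact criterion, and to prove it for general observation rules. The results are stated in Section 2 and proved in Section 3. Section 4 deals with the sequential process.

## 2. THE MAIN RESULTS

Let $F$ be any distribution function on $\mathbf R$, and put $S=1-F$ and $\ell=-\ln S$. For each $n$, a random element $V$ carries all external randomness. Let $T_1,\dots,T_n\in[-\infty,\infty)$ be functions of $V$ with $S(T_i-)>0$. Given $V$, the lifetimes $X_1,\dots,X_n$ are independent, and $X_i$ has the law $F$ conditioned on $[T_i,\infty)$. Without truncation, $T_i=-\infty$. Let $\mathcal T_x$ be generated by $V$ and the events $\{X_i\le u\}$, $u\le x$, $i\le n$. Probability spaces are complete.

DEFINITION 3: A *scheme* consists, for each $n$, of such a sample and of $\{0,1\}$-valued $(\mathcal T_x)$-predictable processes $O_1,\dots,O_n$ with $O_i(x)=0$ for $x<T_i$.

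Subject $i$ is under observation when $O_i=1$. For example, $O_i(x)=1\{x\le C_i\}$ describes right censoring at arbitrary stopping times $C_i$. With $0/0=0$, the number at risk and the Kaplan–Meier estimator are
$$Y_n(x)=\sum_iO_i(x)1\{X_i\ge x\},\qquad 1-\widehat F_n(x)=\widehat S_n(x)=\prod_{u\le x}\Big(1-\frac{\sum_iO_i(u)1\{X_i=u\}}{Y_n(u)}\Big).$$

The limiting proportion at risk will be $y(x)=S(x-)g(x)$, where $g\ge0$ is a fixed bounded Borel function. We assume throughout that, for some $x_0$ and $K_0\ge1$,
$$(2.1)\qquad \begin{gathered}g>0\ \ F\text{-a.e. on }(-\infty,x_0),\qquad F\{x\ge x_0:g(x)>0\}>0,\\ g(x')\le K_0\,g(x)\quad\text{for }x_0\le x\le x'.\end{gathered}$$
Every nonincreasing $g$ with $F\{g>0\}>0$ satisfies (2.1).

Let $\Theta_n=\{x:Y_n=0\text{ on }[x,\infty)\}$ be the final unobserved half-line. We consider three conditions on a scheme.

**(A)** $Y_n(x)/n\to y(x)$ in probability, for $F$-almost every $x$.

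**(B)** The following two sequences are bounded in probability:
$$\Gamma_n=\sup_x\frac{ny(x)}{1\vee Y_n(x)},\qquad \Delta_n=\int_{\mathbf R\setminus\Theta_n}1\{Y_n=0\}\,d\ell .$$

**(C)** $\Gamma_n'=\sup_xY_n(x)/(1\vee ny(x))$ is bounded in probability.

Here $\Delta_n$ is the total hazard of the gaps in the risk set. It is zero under pure right censoring.

Let $\widetilde F$ be the restriction of $F$ to $\{g>0\}$. All integrands are Borel and are set to zero off this set. Define
$$U_n(f)=\sqrt n\int f\,d(\widehat F_n-\widetilde F),\qquad B_n(f)=\sqrt n\,\widehat S_n(\infty)\,\frac{\int_{\Theta_n}f\,d\widetilde F}{F(\Theta_n)} .$$
Thus $B_n$ accounts for the mass that the estimator leaves unassigned.

For $s>0$ put
$$Q(s)=\inf\{x:\ell(x)\ge s\},\quad w=g\circ Q,\quad q(s)=e^{-s}w(s),\quad \mu(ds)=q(s)\,ds,$$
$$m_f(s)=\int_0^\infty f(Q(s+u))e^{-u}du,\qquad a_f=\frac{f\circ Q-m_f}{w}\,1\{w>0\}.$$
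Write $\|\cdot\|_2$ for the norm of $L^2(\mu)$, and $\rho(f,f')=\|a_f-a_{f'}\|_2$. Let $W$ be the centred Gaussian process with
$$(2.2)\qquad EW(f)W(f')=\int a_fa_{f'}\,d\mu=\int(f-\bar f)(f'-\bar f')\,\frac Sy\,d\widetilde F,$$
where $\bar f(x)=S(x)^{-1}\int_{(x,\infty)}f\,d\widetilde F$. The second expression, obtained by integrating over each interval on which $Q$ is constant, is the covariance of [1]. The map $f\mapsto f-\bar f$ is the operator of Ritov and Wellner [12] and Efron and Johnstone [6].

We call $\mathcal F$ *admissible* if:

- it is bounded pointwise and in $L^1(\widetilde F)$;
- $\|a_f\|_2<\infty$ for each $f\in\mathcal F$;
- it has a countable subclass from which each member can be approximated simultaneously pointwise, in $L^1(\widetilde F)$ and in $\rho$.

Two further conditions on $\mathcal F$ do not involve the scheme.

**(D)** $\mathcal G=\{a_f:f\in\mathcal F\}$ is $\mu$-Donsker.

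**(T)** $\beta(t)=o(\sqrt t)$ as $t\downarrow0$, where $\beta(t)$ is the supremum of $|\int_\Theta f\,d\widetilde F|$ over $f\in\mathcal F$ and right half-lines $\Theta$ on which $y\le t$.

Put $\nu(dx)=g(x)F(dx)$. For continuous $F$, (D) says that $\{(f-\bar f)/g\}$ is $\nu$-Donsker.

**THEOREM 2.1.** *Let $\mathcal F$ be admissible and let the scheme satisfy* (A) *and* (B). *If*
$$(2.3)\qquad \text{(D) holds}\quad\text{and}\quad\|B_n\|_{\mathcal F}\to0\text{ in probability},$$
*then $U_n\Rightarrow W$ in $B(\mathcal F)$, and $W$ has uniformly $\rho$-continuous paths. If the scheme also satisfies* (C), *then* (2.3) *is necessary for $U_n\Rightarrow W$.*

**THEOREM 2.2.** *Let $\mathcal F$ be admissible. If* (D) *and* (T) *hold, then $U_n\Rightarrow W$ for every scheme satisfying* (A) *and* (B). *Conversely, suppose that schemes satisfying* (A)–(C) *exist and that $U_n\Rightarrow W$ for all of them. Then* (D) *and* (T) *hold.*

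**THEOREM 2.3.** *Suppose that $\int_{(-\infty,x_0)}dF/g<\infty$, which is automatic for nonincreasing $g$. Suppose that every member of $\mathcal F$ is the pointwise limit of a sequence from a fixed countable subclass. If $\{f/g:f\in\mathcal F\}$ is $\nu$-Donsker, then $\mathcal F$ is admissible and satisfies* (D) *and* (T). *Hence $U_n\Rightarrow W$ for every scheme satisfying* (A) *and* (B). *The Donsker hypothesis holds, in particular, if $J(1)<\infty$ in $L^2(d\widetilde F/g)$.*

For bracketing classes the countability hypothesis can be dropped (Remark 2). The following examples are verified at the end of Section 3.

EXAMPLE 1 (dependent or fixed censoring). Let $T_i=-\infty$, let the censoring times $C_i$ be functions of $V$ with any joint law, and put $g_n(x)=n^{-1}\#\{i:C_i\ge x\}$. Suppose that $g_n\to g$ in probability $F$-a.e., and that $\sup ng/(1\vee ng_n)$ and $\sup ng_n/(1\vee ng)$ are bounded in probability. Then (A)–(C) hold. This includes the model of [4, 14], with $g(x)=1-G(x-)$ for the censoring distribution $G$.

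EXAMPLE 2 (truncation and censoring). Let $T,C,X$ be independent, with $\alpha=P(T\le X\wedge C)>0$ and $P(T\le x)>0$ for $F$-almost every $x$. Draw $n$ independent triples conditioned on $T\le X\wedge C$, and let $O_i(x)=1\{T_i\le x\le C_i\}$. If $g(x)=P(T\le x)P(C\ge x)/\alpha$ is not $F$-a.e. zero, then (2.1) and (A)–(C) hold. The case $C=\infty$ gives the Lynden-Bell estimator.

EXAMPLE 3 (adaptive observation). In Example 2, where $T=-\infty$ is allowed, fix $j$ and leave untouched the subjects whose index is a multiple of $j$. Switch observation of the others off and on within $[T_i,C_i]$ by any predictable rule. Whenever $Y_n/n$ has a deterministic limit as in (A), conditions (2.1), (B) and (C) hold for that limit.

REMARK 1. Theorem 2.3 needs no analogue of Stute's second integrability condition, which is assumed in [4]. Its bracketing condition agrees with that of [4] when the functions vanish outside a set on which $g$ is bounded away from zero. In general the weight $1/g$ cannot be omitted, and [4, Theorem 2.1] fails as printed.

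Indeed, let $F$ and $G$ be standard exponential, and let $f_j=j^{-1}e^{j/2}1_{(j,j+1]}$, $j\ge1$. Each $f_j$ satisfies Stute's conditions. The bracket $[0,\sum_{i>j}f_i]$ has size at most $j^{-1/2}$ in $L^2(F)$, so $J(1)<\infty$ in that norm. But (2.2) gives $EW(f_j)^2\ge e^{j-2}/j^2$, so there is no tight limit.

## 3. PROOF OF THE RESULTS

We first pass to a time scale on which the hazard is one, and decompose $U_n$ there. By admissibility, suprema over functions may be taken over countable sets. They are therefore measurable, and are increasing limits of finite maxima.

Put $s_0=\ell(x_0-)$ and $\tau=\sup\{s:w(s)>0\}$. By (2.1), $\tau>s_0$, $w>0$ a.e. on $(0,\tau)$, and $w(s')\le K_0w(s)$ for $s_0<s\le s'$. Two points of $\{t\le q\le2t\}$ beyond $s_0$ are at distance at most $\ln(2K_0)$. So this set has Lebesgue measure at most $c/2$, where $c=2s_0+2\ln(2K_0)$. Summing over dyadic levels gives
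$$(3.1)\qquad \mu\{q\le t\}\le ct,\qquad\int_{\{q\ge t\}}\frac{ds}q\le\frac ct\qquad(t>0).$$

We may assume that $X_i=Q(\xi_i)$, where the variables $\xi_i-\ell(T_i-)$ are independent standard exponentials, independent of $V$. Let $(\mathcal E_s)$ be the usual augmentation of the filtration generated by $V$ and the events $\{\xi_i\le u\}$, $u\le s$. We have $\mathcal T_x\subset\mathcal E_{\ell(x)}$, and $Q(s)>x$ if and only if $s>\ell(x)$. A monotone class argument therefore shows that $O_i\circ Q$ is $(\mathcal E_s)$-predictable. Put
$$N^*(s)=\sum_iO_i(X_i)1\{\xi_i\le s\},\qquad Y^*(s)=\sum_iO_i(Q(s))1\{\xi_i\ge s\},\qquad J=1\{Y^*>0\}.$$
Then $N^*$ is a counting process with intensity $Y^*$. Write $dM^*=dN^*-Y^*ds$, and let $S^*$ be the product-limit estimator formed from $N^*$ and $Y^*$.

An atom $x$ of $F$ corresponds to the interval from $\ell(x-)$ to $\ell(x)$. The processes $O_i\circ Q$ are constant on it, so the factors of $S^*$ there telescope to the factor of $\widehat S_n$ at $x$. Consequently $Q$ maps $-dS^*$ to $d\widehat F_n$.

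**LEMMA 1.** *Assume* (A) *and* (B). *Then $Y^*(s)/n\to q(s)$ in probability for almost every $s$, and*
$$\Gamma_n^*=1\vee\operatorname{ess\,sup}\frac{nq}{1\vee Y^*}=O_P(1).$$
*If* (C) *also holds, there is $K_1$ such that, for all large $k$ and $n$, with probability at least $0.9$ we have $K_1^{-1}\le Y^*/(nq)\le K_1$ a.e. on $\{nq\ge k\}$.*

PROOF OF LEMMA 1: Almost everywhere outside the intervals corresponding to atoms, $Y^*=Y_n\circ Q$ and $q=y\circ Q$.

Let $x$ be an atom and $u=\ell(x-)$. On its interval, $q(s)=y(x)e^{u-s}$. Given $\mathcal E_u$, the process $Y^*$ is there a pure death process started from $Y_n(x)$. If $Y_n(x)>0$, then $Y^*(s)e^{s-u}/Y_n(x)$ is a martingale with mean one and variance $\int_u^se^{r-u}dr/Y_n(x)$. This gives the first assertion.

Let $k>K\ge1$ and suppose that $Y_n(x)\ge ny(x)/K$. Consider the part of the interval where $nq\ge k$. By Kolmogorov's inequality, the martingale leaves $[1/2,2]$ on this part with conditional probability at most $4K\int ds/(nq)$, the integral being over the same part. By (3.1), these bounds sum over all atoms to at most $4cK/k$. Outside an event of probability $P(\Gamma_n>K)+4cK/k$, we thus have
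$$nq/(2K)\le Y^*\le2\Gamma_n'\,nq\quad\text{a.e. on }\{nq\ge k\}.$$
The remaining assertions follow. □

As in Gill [7, 8], the process $L(s)=S^*(s)\exp\int_0^sJ$ satisfies $dL=-L_-(J/Y^*)\,dM^*$. It is a nonnegative local martingale with $L(0)=1$. Hence (B) gives
$$\kappa_n:=e^{\Delta_n}\sup L=O_P(1).$$

Put $\zeta_n=-\ln F(\Theta_n)$. Then $Q(s)\notin\Theta_n$ for $s<\zeta_n$, and $Y^*(s)=0$ for $s>\zeta_n$. The case $\zeta_n=\infty$ occurs only if somebody is at risk at a terminal atom of $F$, and then $\widehat S_n(\infty)=0$. Otherwise $B_n(f)=\sqrt n\,\widehat S_n(\infty)m_f(\zeta_n)$.

If $Y^*(u)=0<Y_n(Q(u))$, then all those at risk at $Q(u)$ have failed before $u$, so $S^*(u-)=0$. Thus $\int_0^s(1-J)\le\Delta_n$ whenever $s\le\zeta_n$ and $S^*(s-)>0$. It follows that
$$(3.2)\qquad S^*(s-)\le\kappa_ne^{-s}\quad\text{for }s\le\zeta_n .$$

Define the predictable processes $R=e^sS^*_-J$ and $\theta=nqJ/Y^*$. Then $R\le\kappa_n$ and $\theta\le\Gamma_n^*$ a.e. For $a\in L^2(\mu)$, put
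$$M_n(t,a)=n^{-1/2}\int_0^taR\theta\,dM^*.$$
Its predictable variation is $\int_0^ta^2R^2\theta\,d\mu$. Let
$$\sigma_K=\inf\Big\{t:\int_0^t1\{R\vee\theta>K\}\,ds>0\Big\}.$$
We have $R\vee\theta\le K$ a.e. on $(0,\sigma_K]$. This bound also holds almost surely at the jumps of $N^*$ in that interval, because the exceptional set is predictable and has zero compensator. Moreover,
$$(3.3)\qquad \lim_{K\to\infty}\limsup_nP(\sigma_K<\infty)=0,\qquad EM_n(\sigma_K,a)^2\le K^3\|a\|_2^2 .$$

The next result builds on the martingale representation of [1, 8].

**PROPOSITION 1.** *Assume* (A) *and* (B), *and let $\mathcal G$ be totally bounded in $L^2(\mu)$. Put $t_n=\sup\{s:nq(s)\ge1\}$. Then, uniformly in $f\in\mathcal F$,*
$$(3.4)\qquad U_n(f)=M_n(\infty,a_f)-B_n(f)+o_P(1),$$
$$(3.5)\qquad B_n(f)=\sqrt n\,\widehat S_n(\infty)\,m_f(t_n)+o_P(1).$$

PROOF OF PROPOSITION 1: Put
$$\omega_n=\sup_f\sqrt n\int_{\{nq\le\Gamma_n^*\}}|a_f|\,d\mu .$$
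By (3.1) and the Cauchy–Schwarz inequality, $\omega_n\le(c\Gamma_n^*)^{1/2}\sup_f\|a_f1\{nq\le\Gamma_n^*\}\|_2$. Total boundedness gives $\omega_n=o_P(1)$.

The function $m_f$ is locally absolutely continuous, with $m_f(0)=\int f\,d\widetilde F$ and $m_f'=-a_fw$ a.e. Integrating $d(S^*m_f)$ over $(0,\zeta_n]$, or up to the zero of $S^*$ if $\zeta_n=\infty$, gives
$$U_n(f)=M_n(\infty,a_f)-B_n(f)-\sqrt n\int_0^{\zeta_n}a_fwS^*_-(1-J)\,ds .$$
We have $nq\le\Gamma_n^*$ a.e. on $\{J=0\}$. So by (3.2) the last term is at most $\kappa_n\omega_n$ in absolute value. This proves (3.4).

For (3.5), we may suppose that $s_0<\zeta_n<\infty$ and $t_n>s_0$. Between $t_n$ and $\zeta_n$ we have $nq\le\Gamma_n^*$ a.e. If $\zeta_n<t_n$, then also $nq\ge1/K_0$ there. The bound on the level sets of $q$ then gives $(t_n-\zeta_n)^+=O_P(1)$. By (3.2),
$$\sqrt n\,\widehat S_n(\infty)\,|m_f(\zeta_n)-m_f(t_n)|\le\kappa_ne^{(t_n-\zeta_n)^+}\omega_n=o_P(1).\qquad\square$$

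**LEMMA 2.** *Assume* (A) *and* (B).

(i) *For each $a\in L^2(\mu)$, $M_n(\infty,a)\to N(0,\|a\|_2^2)$ in law.*

(ii) *If* (C) *also holds, there are $k\ge1$ and $K\ge2$ such that, for large $n$, the following event $G_n$ has probability at least $1/2$:*
$$\sigma_K=\infty,\quad\text{and}\quad R\ge1/2,\ \ \theta\ge2/K\ \text{ a.e. on }D_n:=\{nq\ge k\}.$$

PROOF OF LEMMA 2: Fix $s<\tau$. By Lemma 1 and bounded convergence, $\int_0^s(1-J)$ and $\int_0^sJ/Y^*$ tend to zero in probability. Since $\langle L\rangle(s)=\int_0^sL_-^2J/Y^*$, Lenglart's inequality gives $L(s-)\to1$.

Thus $R^2\theta\to1$ in probability at almost every $s<\tau$, and $R^2\theta\le\kappa_n^2\Gamma_n^*$ a.e. The predictable variation of $M_n(\cdot,a)$ therefore converges to $\int_0^ta^2d\mu$ for every $t\le\infty$. The Lindeberg expression is at most
$$\kappa_n^2\Gamma_n^*\int a^21\{|a|\kappa_n\Gamma_n^*>\varepsilon\sqrt n\}\,d\mu=o_P(1).$$
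Rebolledo's martingale central limit theorem [2, Theorem II.5.1], after a time change to a compact interval, gives (i).

For $s_0<s<\sup D_n$ we have $nq(s)\ge k/K_0$. So (3.1) gives
$$\langle L\rangle(\sup D_n)\le(\sup L)^2\big(o_P(1)+cK_0\Gamma_n^*/k\big).$$
For large $k$ and $n$, Lenglart's inequality shows that $L\ge1/2$ on $[0,\sup D_n]$ with probability at least $0.9$. Since $R\ge JL_-$, part (ii) follows from Lemma 1 and (3.3). □

We come to the comparison with a Poisson integral. The method, a backward equation with propagation of convexity, is that of Klein, Ma and Privault [9], Bergenthum and Rüschendorf [5], and Arnaudon, Breton and Privault [3]. Part (a) is an inequality of the kind proved there. We prove both parts in the form that we need.

**PROPOSITION 2.** *Let $N$ be a counting process on $(0,\infty)$ with predictable intensity $Y$ and $EN(\infty)<\infty$. Let $\Pi$ be a Poisson process with integrable deterministic intensity $p$. Let $v:(0,\infty)\to\mathbf R^d$ satisfy $\int|v|p<\infty$. Let $h\ge0$ be predictable, with $hY$ bounded a.e. by a constant multiple of $p$. Put*
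$$Z_t=\int_0^thv\,(dN-Y\,ds),\qquad P_t=\int_{(t,\infty)}v\,(d\Pi-p\,ds).$$
*The following hold for every norm on $\mathbf R^d$.*

(a) *If $h\le1$ and $hY\le p$ a.e., then $E\|Z_\infty\|\le E\|P_0\|$.*

(b) *If $G$ is the event that $h\ge1$ and $hY\ge p$ a.e. on $\{v\ne0\}$, then $E\|Z_\infty\|\ge P(G)\,E\|P_0\|$.*

PROOF OF PROPOSITION 2: Let $\Psi$ be convex and twice continuously differentiable, with bounded first and second derivatives. Put
$$u(t,x)=E\Psi(x+P_t),\qquad I(t,x,z)=u(t,x+z)-u(t,x)-z\cdot\nabla u(t,x).$$
The function $u$ is convex in $x$, and $\nabla u$ is bounded and jointly continuous. The chain rule along the reversed path of $P$, followed by compensation, gives
$$u(t,x)=\Psi(x)+\int_t^\infty p(s)I(s,x,v(s))\,ds .$$

The paths of $Z$ are absolutely continuous between finitely many jumps. Apply the chain rule to $u(t,Z_t)$ and compensate. For every stopping time $\sigma\le\infty$ we obtain
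$$(3.6)\qquad Eu(\sigma,Z_\sigma)-u(0,0)=E\int_0^\sigma\big[Y\,I(s,Z_{s-},hv)-p\,I(s,Z_{s-},v)\big]\,ds .$$
Compensation is justified because $u$ is Lipschitz in $x$ and $E\int h|v|Y<\infty$.

The map $r\mapsto I(s,x,rv)$ is convex, nonnegative and zero at $r=0$. Hence $I(s,x,hv)\le hI(s,x,v)$ for $h\le1$, and the reverse inequality holds for $h\ge1$. Under (a), the integrand in (3.6) is therefore nonpositive. Take $\sigma=\infty$ and approximate the norm uniformly by its mollifications $\Psi$.

For (b), let $\sigma$ be the infimum of the times $t$ such that the conditions defining $G$ fail on a subset of $(0,t]$ of positive measure. Then $G=\{\sigma=\infty\}$, and the integrand in (3.6) is nonnegative a.e. before $\sigma$. Jensen's inequality gives $E\|P_t\|\le E\|P_0\|$. After the same approximation,
$$E\|P_0\|\le E\|Z_\sigma\|+P(\sigma<\infty)\,E\|P_0\| .$$
Finally $E\|Z_\sigma\|\le E\|Z_\infty\|$, since $Z$ is a uniformly integrable martingale. □

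Let $\widetilde\Pi_\lambda$ be a compensated Poisson measure with intensity $\lambda\mu$, and put
$$\mathcal R_\lambda(\mathcal H)=\lambda^{-1/2}E\sup_{v\in\mathcal H}|\widetilde\Pi_\lambda(v)| .$$
By Jensen's inequality, $\sqrt\lambda\,\mathcal R_\lambda$ increases with $\lambda$. Upper limits of $\mathcal R_\lambda$ along the integers and along the reals therefore agree. The next lemma is the usual Donsker criterion in Poisson form.

**LEMMA 3.** *Let $\{v_i\}\subset L^2(\mu)$ be a pointwise bounded family, approximable pointwise and in $L^2(\mu)$ from a countable subfamily. It is $\mu$-Donsker if and only if its index set is totally bounded for some semimetric $d$ dominating a multiple of $\|v_i-v_j\|_2$, and*
$$\lim_{\delta\downarrow0}\limsup_{\lambda\to\infty}\mathcal R_\lambda\{v_i-v_j:d(i,j)<\delta\}=0 .$$
*One may then take $d(i,j)=\|v_i-v_j\|_2$.*

PROOF OF LEMMA 3: With the expected supremum of the empirical process in place of $\mathcal R_\lambda$, this is the equicontinuity criterion in mean [16, Theorem 1.5.7 and Corollary 2.3.12].

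For a class $\mathcal H$, let $e_j$ be the expected supremum of the centred sum of $j$ observations from the normalised $\mu$. The sequence $e_j$ is nondecreasing and subadditive. Let $\eta$ be Poisson with mean $\lambda\mu(0,\infty)$, and let $j=\lfloor E\eta\rfloor$. For large $\lambda$ we get $e_j/3\le Ee_\eta\le3e_j$. Also $|\sqrt\lambda\,\mathcal R_\lambda(\mathcal H)-Ee_\eta|\le\sqrt\lambda\sup_{\mathcal H}\|v\|_2$. The two criteria are thus equivalent. □

Write $\mathcal G_\delta=\{a_f-a_{f'}:\rho(f,f')<\delta\}$.

PROOF OF THEOREM 2.1, SUFFICIENCY: By (D), $\mathcal G$ is totally bounded. By (2.3) and (3.4), it suffices to treat $M_n(\infty,a_f)$. Its finite dimensional distributions converge to those of $W$, by Lemma 2(i) and linearity.

Apply Proposition 2(a) with $p=nq$ and $h=K^{-2}R\theta1_{(0,\sigma_K]}$, letting the coordinates of $v$ run through a finite subset of $\mathcal G_\delta$. We have $h\le1$ and $hY^*\le K^{-2}Rnq\,1_{(0,\sigma_K]}\le p$ a.e. Therefore
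$$P\big(\|M_n(\infty,\cdot)\|_{\mathcal G_\delta}>\varepsilon\big)\le P(\sigma_K<\infty)+K^2\mathcal R_n(\mathcal G_\delta)/\varepsilon .$$
Let $n\to\infty$, then $\delta\to0$, then $K\to\infty$. Lemma 3 and (3.3) give asymptotic equicontinuity. The conclusion follows from [16, Theorems 1.5.4 and 1.5.7]. □

PROOF OF THEOREM 2.1, NECESSITY: Suppose that $U_n\Rightarrow W$. Then $(\mathcal F,\rho)$ is totally bounded and $U_n$ is asymptotically $\rho$-equicontinuous [16, Example 1.5.10]. In particular, Proposition 1 applies.

CLAIM 1. $\|B_n\|_{\mathcal F}\to0$ in probability.

Choose nonrandom $f_n\in\mathcal F$ with $|m_{f_n}(t_n)|\ge\frac12\sup_f|m_f(t_n)|$. By (3.5), it suffices to show that $b_n=\sqrt n\,\widehat S_n(\infty)m_{f_n}(t_n)$ tends to zero in probability. Every subsequence has a further subsequence along which $m_{f_n}(t_n)$ has constant sign and $a_{f_n}\to a$ in $L^2(\mu)$.

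Along it, $Z_n=M_n(\infty,a_{f_n})$ converges in law to $N(0,\|a\|_2^2)$, by Lemma 2(i) and (3.3). So does $U_n(f_n)$, by equicontinuity. Hence so does $Z_n-b_n$, by Proposition 1. Since $b_n$ has constant sign,
$$E|\arctan Z_n-\arctan(Z_n-b_n)|=|E\arctan Z_n-E\arctan(Z_n-b_n)|\to0 .$$
Both sequences are tight, so $b_n\to0$. This proves Claim 1.

By (3.4), we now have $\|M_n(\infty,\cdot)\|_{\mathcal G_{\delta_n}}\to0$ in probability for every sequence $\delta_n\to0$.

CLAIM 2. $\sup_t\|M_n(t,\cdot)\|_{\mathcal G_{\delta_n}}\to0$ in probability, for every $\delta_n\to0$.

We argue as in Ottaviani's inequality. Let $\mathcal H\subset\mathcal G_{\delta_n}$ be finite. Let $\sigma$ be the first time that $\|M_n(t,\cdot)\|_{\mathcal H}>2\varepsilon$, and let $\hat a$ be the first maximiser at that time. The integrand $\hat a1_{(\sigma,\sigma_K]}$ is predictable, and its integral in $M_n$ has second moment at most $K^3\delta_n^2$. Hence
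$$P(\sigma<\infty)\le P\big(\|M_n(\infty,\cdot)\|_{\mathcal G_{\delta_n}}>\varepsilon\big)+P(\sigma_K<\infty)+K^3\delta_n^2/\varepsilon^2 .$$
This bound does not depend on $\mathcal H$, and Claim 2 follows.

From now on, $k$, $K$, $D_n$ and $G_n$ are those of Lemma 2(ii). Put $\Phi=\sup_f|a_f|$.

CLAIM 3. $t^2\mu\{\Phi>t\}\to0$ as $t\to\infty$.

Let $\Phi_n=\sup_{a\in\mathcal G_{\delta_n}}|a|$. The jump of $M_n(\cdot,a)$ at a jump of $N^*$ is $n^{-1/2}aR\theta$. By Claim 2, with probability tending to one, $N^*$ has no jump in $\{\Phi_nR\theta>\varepsilon\sqrt n\}$. Stopping at the first such jump shows that the compensator
$$\int1\{\Phi_nR\theta>\varepsilon\sqrt n\}\,Y^*ds$$
tends to zero in probability. On $G_n$ it is at least $K^{-1}n\mu(D_n\cap\{\Phi_n>K\varepsilon\sqrt n\})$. This nonrandom quantity therefore tends to zero for every $\varepsilon>0$.

Let $\Phi_n'$ be the maximum of $|a|$ over a finite $\delta_n$-net of $\mathcal G$. Choose $\delta_n\to0$ so slowly that $n\mu\{\Phi_n'>\varepsilon\sqrt n\}\to0$ for all $\varepsilon>0$. This is possible because each $a_f$ is square integrable. Since $\Phi\le\Phi_n+\Phi_n'$, we get
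$$n\mu(D_n\cap\{\Phi>\varepsilon\sqrt n\})\to0\qquad(\varepsilon>0).$$
Use this with $jn$ in place of $n$ and $\varepsilon=j^{-1/2}$. As $\mu(D_{jn}^c)\le ck/(jn)$, it follows that $\limsup n\mu\{\Phi>\sqrt n\}\le ck/j$ for every $j$. This proves Claim 3.

Let $\delta_n\to0$ again be arbitrary, and put $D_n'=D_n\cap\{\Phi\le\sqrt n\}$. For $\varepsilon\le1$,
$$\sqrt n\int_{(D_n')^c}\Phi\,d\mu\le ck\varepsilon+\sqrt n\int_{\{\Phi>\varepsilon\sqrt n\}}\Phi\,d\mu .$$
By Claim 3, the left side tends to zero. The part of $M_n(t\wedge\sigma_K,a)$ carried by $(D_n')^c$ has expected supremum, over $t$ and $a\in\mathcal G_{\delta_n}$, at most $4K$ times this quantity. The same bound holds for $n^{-1/2}\widetilde\Pi_n(a)$. Writing $\mathcal G_n'=\{a1_{D_n'}:a\in\mathcal G_{\delta_n}\}$ and using Claim 2, we obtain
$$\eta_n:=\sup_t\|M_n(t\wedge\sigma_K,\cdot)\|_{\mathcal G_n'}=o_P(1),\qquad\mathcal R_n(\mathcal G_{\delta_n})\le\mathcal R_n(\mathcal G_n')+o(1).$$

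Let $\mathcal H\subset\mathcal G_n'$ be finite. Let $\sigma$ be the smaller of $\sigma_K$ and the first time that $\|M_n(t,\cdot)\|_{\mathcal H}>1$. Up to $\sigma_K$ the jumps have norm at most $2K^2$, so $\|M_n(\sigma,\cdot)\|_{\mathcal H}\le\eta_n\wedge(1+2K^2)$.

Apply Proposition 2(b) with $p=nq$ and $h=KR\theta1_{(0,\sigma]}$, noting that $hY^*\le K^2p$ a.e. On $G_n\cap\{\eta_n<1\}$ we have $\sigma=\infty$, and $h\ge1$ and $hY^*\ge p$ a.e. on $D_n$. Therefore
$$P(G_n\cap\{\eta_n<1\})\,\mathcal R_n(\mathcal H)\le K\,E\big[\eta_n\wedge(1+2K^2)\big].$$
The right side tends to zero and does not depend on $\mathcal H$. Hence $\mathcal R_n(\mathcal G_{\delta_n})\to0$, and Lemma 3 gives (D). □

PROOF OF THEOREM 2.2: On $\Theta_n$ we have $y\le\Gamma_n/n$. By (3.2), $\|B_n\|_{\mathcal F}\le\kappa_n\sqrt n\,\beta(\Gamma_n/n)$. Under (T) this is $o_P(1)$, and the first assertion follows from Theorem 2.1.

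For the converse, fix a scheme satisfying (A)–(C). Theorem 2.1 gives (D). If (T) fails, there are $\varepsilon>0$, functions $f_j\in\mathcal F$ and right half-lines $\Theta^j$ such that
$$0<r_j:=\sup_{\Theta^j}y\to0,\qquad\Big|\int_{\Theta^j}f_j\,d\widetilde F\Big|\ge\varepsilon\sqrt{r_j}.$$
Take $k$ from Lemma 2(ii) and put $n_j=\lceil K_0k/r_j\rceil$. We may assume that these integers increase strictly. For $n=n_j$, switch off all observation on $\Theta^j$.

The new scheme satisfies (A), since any $x$ with $y(x)>0$ eventually lies outside $\Theta^j$. It satisfies (B) and (C), since $n_jr_j$ is bounded and neither $\Delta_n$ nor $\Gamma_n'$ has increased.

Put $u_j=-\ln F(\Theta^j)$, which exceeds $s_0$ for large $j$. By (2.1), $q\ge r_j/K_0$ on $(s_0,u_j)$, so this interval lies in $D_{n_j}$. On the event $G_{n_j}$ of the original scheme, the new scheme therefore has $\zeta_{n_j}=u_j$ and $\widehat S_{n_j}(\infty)\ge e^{-u_j}/2$ almost surely. Thus $|B_{n_j}(f_j)|\ge\varepsilon/2$ with probability at least $1/2$. This contradicts the necessity part of Theorem 2.1. □

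PROOF OF THEOREM 2.3: Put $b_f=(f/g)\circ Q$. Since $Q$ maps $\mu$ to $\nu$, the class $\{b_f\}$ is $\mu$-Donsker, and so is totally bounded in $L^2(\mu)$. In particular, pointwise convergence within this class implies convergence in $L^2(\mu)$. Note also that $\int|f|\,d\widetilde F=\int|b_f|\,d\mu$.

We extend the Hardy-type inequality of [6] from $L^2$ norms to $\mathcal R_\lambda$. Write
$$a_f=b_f-c_f-\int_0^\infty e^{-u}c_{f,u}\,du,\qquad c_f=\frac{m_f}w1_{(0,s_0]},\qquad c_{f,u}(s)=\frac{f(Q(s+u))}{w(s)}1_{(s_0,\tau)}(s).$$
Below, $f$ ranges over any countable set of differences of members of $\mathcal F$, and $C$ denotes constants depending only on $F$ and $g$.

Shifting the Poisson points in $(s_0,\tau)$ by $u$ produces the intensity $Y(t)=\lambda q(t-u)$ on $(s_0+u,\tau+u)$. The integrand $c_{f,u}$ becomes $K_0hb_f$, where $h(t)=w(t)/(K_0w(t-u))\le1$ and $hY\le\lambda e^uq$. Proposition 2(a) gives
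$$\mathcal R_\lambda\{c_{f,u}\}\le K_0e^{u/2}\,\mathcal R_{\lambda e^u}\{b_f\}.$$
A change of variable also gives $\|c_{f,u}\|_2^2\le K_0e^u\|b_f\|_2^2$.

Next, $\int_0^{s_0}w^{-2}d\mu<\infty$ by hypothesis, so $\|c_f\|_2\le C\|b_f\|_2$. By Fubini's theorem,
$$|\widetilde\Pi_\lambda(c_f)|\le\int|f|\,d\widetilde F\cdot\sup_{t\le s_0}\Big|\int_0^t\frac{e^s}{w(s)}\,d\widetilde\Pi_\lambda\Big| .$$
Doob's inequality then gives $\mathcal R_\lambda\{c_f\}\le C\sup_f\|b_f\|_2$. Integrating over $u$, we conclude that
$$\|a_f\|_2\le C\|b_f\|_2,\qquad\mathcal R_\lambda\{a_f\}\le(1+2K_0)\sup_{\lambda'\ge\lambda}\mathcal R_{\lambda'}\{b_f\}+C\sup_f\|b_f\|_2 .$$
The first inequality shows that $\mathcal F$ is admissible. Lemma 3, with $d(f,f')=\|b_f-b_{f'}\|_2$, now gives (D).

Finally, $q\le y\circ Q$. So (3.1) gives
$$\beta(t)\le(ct)^{1/2}\sup_f\|b_f1\{q\le t\}\|_2=o(\sqrt t),$$
which is (T). The bracketing assertion is Ossiander's theorem for $\{f/g\}$. □

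REMARK 2. Suppose that $J(1)<\infty$ in $L^2(d\widetilde F/g)$, with no countability hypothesis. Intersect brackets of sizes $2^{-j}$ to make them nested. Their endpoints form a countable class, which again has a finite bracketing integral. If $l\le f\le u$, positivity of $\widehat F_n$ gives
$$U_n(l)-\sqrt n\int(u-l)\,d\widetilde F\le U_n(f)\le U_n(u)+\sqrt n\int(u-l)\,d\widetilde F .$$
Let $j\to\infty$ with $n$ fixed. The modulus of continuity of $U_n$ over $\mathcal F$, in the weighted norm, is then bounded by its modulus over the endpoints. Thus $U_n\Rightarrow W$ still holds under the other hypotheses of Theorem 2.3.

VERIFICATION OF THE EXAMPLES: We use the following linear bounds. Let $r(x)$ count those among $n$ independent variables that are at least $x$. Then $\sup r/Er$ and $\sup Er/(1\vee r)$ are bounded in probability, uniformly in $n$ and in the laws. This follows from van Zuijlen [17] and the inequality $P(r(x)=0)\le e^{-Er(x)}$. The same holds for counts of variables that are at most $x$.

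In Example 1, apply these bounds and Chebyshev's inequality conditionally on $V$, using $E[Y_n(x)\mid V]=nS(x-)g_n(x)$.

In Example 2, (A) is the law of large numbers. Choose $x_0$ with $g(x_0)>0$ and $F\{x\ge x_0:g>0\}>0$. Then (2.1) holds with $K_0=1/P(T\le x_0)$. With $Z_i=X_i\wedge C_i$,
$$\#\{T_i\le x_0,\ Z_i\ge x\}\le Y_n(x)\le\#\{Z_i\ge x\}\qquad(x\ge x_0),$$
$$\#\{T_i\le x,\ Z_i\ge x_0\}\le Y_n(x)\le\#\{T_i\le x\}\qquad(x\le x_0).$$
In each line, both counts have means within constant factors of $ny(x)$. This bounds $\Gamma_n$ and $\Gamma_n'$. It also shows that $1/(ny(Z_{(n)}))=O_P(1)$, where $Z_{(n)}=\max Z_i$.

If $s>s_0$ and $Q(s)$ lies in a gap, then $Q(s)<Z_{(n)}$. Hence $ny(Z_{(n)})/K_0\le nq(s)\le\Gamma_n$. The bound on the level sets of $q$ gives $\Delta_n=O_P(1)$.

In Example 3, the new limit has a version between $g/j$ and $g$. The same argument applies, with the lower counts restricted to the untouched subjects. □

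## 4. THE SEQUENTIAL KAPLAN–MEIER INTEGRAL PROCESS

For $(t,f)\in\mathbf R\times\mathcal F$, put $f_t=f1_{(-\infty,t]}$, $U_n(t,f)=U_n(f_t)$ and $W(t,f)=W(f_t)$.

**THEOREM 4.1.** *Under the hypotheses of Theorem 2.3, $U_n\Rightarrow W$ in $B(\mathbf R\times\mathcal F)$ for every scheme satisfying* (A) *and* (B).

PROOF OF THEOREM 4.1: The class $\{f_t\}$ inherits the countability hypothesis, by right continuity in $t$. Also $b_{f_t}=b_f1_{(0,\ell(t)]}$. By Theorem 2.3, it suffices to show that $\{b_f1_{(0,s]}:f\in\mathcal F,\ 0\le s\le\infty\}$ is $\mu$-Donsker.

Use the semimetric
$$d((s,f),(s',f'))=\|b_f-b_{f'}\|_2+\sup_{f''\in\mathcal F}\|b_{f''}(1_{(0,s]}-1_{(0,s']})\|_2 .$$
The index set is totally bounded for $d$, because the functions $b_f^2$ are uniformly integrable.

Fix $\eta>0$, and let $\pi f$ be the nearest point to $f$ in a finite $\eta$-net for $\|b_f-b_{f'}\|_2$. For pairs at distance less than $\delta\le\eta$, write
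$$b_f1_{(0,s]}-b_{f'}1_{(0,s']}=(b_f-b_{\pi f})1_{(0,s]}+b_{\pi f}(1_{(0,s]}-1_{(0,s']})+(b_{\pi f}-b_{f'})1_{(0,s']}.$$
The Poisson integrals have independent increments in $s$. By symmetrisation and Lévy's inequality, the first and third terms each contribute at most $4\mathcal R_\lambda\{b_f-b_{f'}:\|b_f-b_{f'}\|_2<2\eta\}$.

The middle term involves finitely many classes $\{b1_{(0,s]}:s\ge0\}$ with $b\in L^2(\mu)$. Each is a Vapnik–Červonenkis subgraph class with a square integrable envelope, and so is Donsker. Let $\lambda\to\infty$, then $\delta\to0$, then $\eta\to0$, and apply Lemma 3. □

**COROLLARY 1.** *Suppose that $\int\varphi^2g^{-1}d\widetilde F<\infty$ and $\int_{(-\infty,x_0)}dF/g<\infty$. For every scheme satisfying* (A) *and* (B), *the process $t\mapsto U_n(\varphi_t)$ converges in $B(\mathbf R)$ to $t\mapsto W(\varphi_t)$.*

PROOF: Take $\mathcal F=\{\varphi\}$ in Theorem 4.1. □

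For $\varphi=1$, the condition is $\int d\widetilde F/g<\infty$. This extends to adaptive schemes the limit theorems for the product-limit curve due to Gill [8] and Ying [19] under censoring, and to Woodroofe [18] and Stute and Wang [15] under truncation.

**COROLLARY 2.** *Under the hypotheses of Theorem 4.1, let $\tau_n\to t$ in probability, where $t\in\mathbf R$ is not an atom of $F$. Then $U_n(\tau_n,\cdot)\Rightarrow W(t,\cdot)$ in $B(\mathcal F)$.*

PROOF: Uniform integrability of the $b_f^2$ and the bound $\|a_f\|_2\le C\|b_f\|_2$ give $\sup_f\rho(f_{\tau_n},f_t)\to0$ in probability. Now use the asymptotic equicontinuity in Theorem 4.1. □

REMARK 3. Corollary 2 covers a study terminated at a prescribed number of failures, provided that the termination time converges as stated. The terminated scheme itself need not satisfy (B). The integral is then centred at $\int_{(-\infty,\tau_n]}f\,d\widetilde F$.
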